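# Multivalued variational inequalities with projected selections: divergence along geodesics of the boundary of the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point algorithms for multivalued mixed variational inequalities are known to generate sequences whose cluster points are solutions. We ask what these sequences do when each selection is the orthogonal projection of the preceding one. We consider operators on $\mathbb R^d$, $d\ge2$, which are $\gamma$-cocoercive along projections and relaxed strongly monotone, and whose values are convex bodies with Lipschitzian normals. The convex term is constant, the constraint set contains the zeros of the operator, and the regularization parameter is at least $1/\gamma$. We prove that the iterates diverge for all initial pairs outside a set of Hausdorff dimension at most $d+1$. Their steps then have exact order $n^{-1/2}$, and they asymptotically follow geodesics of the boundary of the solution set. For $F(x)=x-E$, with $E\subset\mathbb R^3$ a spheroid, we determine the cluster set for almost every initial pair. It is the equator if $E$ is oblate, a great circle if $E$ is a ball, and the whole surface if $E$ is prolate.

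**Keywords:** Multivalued mixed variational inequality; Cocoerciveness; Orthogonal projection; Cluster point; Geodesic.

## 1. Introduction

Consider a nonempty closed convex set $C\subset\mathbb R^d$, a lower semicontinuous convex function $\varphi:C\to\mathbb R$ and a multivalued mapping $F$ on $\mathbb R^d$. The multivalued mixed variational inequality asks for $x^*\in C$ and $w^*\in F(x^*)$ with
$$\langle w^*,y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\qquad\forall y\in C.\tag{1.1}$$

Anh and Muu [3] and Alleche [2] solve (1.1) under cocoerciveness conditions by alternating two operations. An averaged proximal step produces $x_{n+1}$ from $x_n$ and $w_n\in F(x_n)$. Then $w_{n+1}\in F(x_{n+1})$ is selected close to $w_n$. According to [2, Theorem 4.2], every cluster point of $(x_n)$ is a solution. The whole sequence converges for single-valued cocoercive operators [4]. Convergence theorems for multivalued nonexpansive mappings $T$ typically add a condition such as $T(p)=\{p\}$ at fixed points [11].

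For convex values there is a canonical selection, pointed out after Lemma 3.1 of [2]: take the orthogonal projection of $w_n$ onto $F(x_{n+1})$. This choice requires no Hausdorff distance and makes the algorithm deterministic. *Where do its iterates go?*

We answer this under the assumptions (H1)–(H4) of Section 2. They require smooth values, a constant $\varphi$ and inactive constraints.

- Either the iterates converge linearly, or they run forever along the boundary of the solution set, asymptotically on geodesics (Theorem 3.1).
- Convergence occurs only on a set of dimension at most $d+1$ in the $2d$-dimensional graph of $F$, and this bound is attained (Theorem 3.2).
- For $F(x)=x-E$, with $E$ a spheroid, the cluster set is found explicitly (Theorem 4.3). An arbitrarily small elongation of a ball changes it from a circle to the entire surface.

Three earlier lines of work are close. Nonconvergent orbits of convex optimization algorithms have been obtained from specially constructed data, as in [5]. Here divergence is typical, and it occurs for quadratic data. For $F(x)=x-E$ and unit step, our recursion is the inelastic case of the impact scheme of Paoli and Schatzman [7], which they study as the time step tends to zero. Here the parameters are fixed and the number of iterations tends to infinity. Finally, Alexander, Bishop and Ghrist [1, Proposition 16] show that an unsuccessful pursuer in a compact CAT(1) space approximates a local geodesic of that space along a subsequence. Our iteration can also be read as a pursuit, but the gap tends to zero, and every limit curve is a geodesic of the *boundary* of a convex set. We know of no earlier result of the kind of Theorems 3.1, 3.2 and 4.3.

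## 2. Preliminaries and fixed point formulation

Let $d\ge2$. We write $P_K$ for the orthogonal projection onto a closed convex set $K$, and $d_H$ for the Hausdorff metric. A convex body is *smooth* if it has exactly one outer unit normal at each boundary point. The values of $F$ are always nonempty, compact and convex, and
$$\sigma(x,u)=\max_{w\in F(x)}\langle w,u\rangle .$$
For $\alpha>0$, let $h(x,w)$ be the minimizer over $y\in C$ of $\frac\alpha2\|y-x\|^2+\langle w,y-x\rangle+\varphi(y)$. A point $x$ solves (1.1) if and only if $x=h(x,w)$ for some $w\in F(x)$ [2, Lemma 2.3].

**Algorithm 2.1.** Choose $\lambda\in(0,1)$, $x_0\in C$ and $w_0\in F(x_0)$. For $n\ge0$, put
$$x_{n+1}=(1-\lambda)x_n+\lambda h(x_n,w_n),\qquad w_{n+1}=P_{F(x_{n+1})}(w_n).$$

In [2], $F$ is called projectively $\gamma$-cocoercive if each $w\in F(x)$ can be matched with some $w'\in F(x')$ such that
$$\gamma\|w'-w\|^2\le\gamma\, d_H^2(F(x),F(x'))\le\langle w'-w,x'-x\rangle .$$
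The convergence analysis there uses only the consequence
$$\gamma\|w'-w\|^2\le\langle w'-w,x'-x\rangle.\tag{2.1}$$
We call $F$ *orthogonally $\gamma$-cocoercive* if (2.1) holds for all $x,x'$ and $w\in F(x)$, with $w'=P_{F(x')}(w)$. Such a mapping is $1/\gamma$-Lipschitzian for $d_H$. For smooth values the condition has a simple description.

**Theorem 2.1.** *Suppose that the values of $F$ are smooth convex bodies. Then $F$ is orthogonally $\gamma$-cocoercive if and only if*
$$\sigma(x',u)-\sigma(x,u)\le\gamma^{-1}\max\{\langle u,x'-x\rangle,0\}\qquad\forall x,x',u.\tag{2.2}$$
*In this case $\sigma(x,u)$ depends on $x$ only through $\langle u,x\rangle$.*

**Proof.** Assume (2.2). Let $w\in F(x)$ and $p=w-P_{F(x')}(w)\ne0$. Then $\|p\|^2\le\sigma(x,p)-\sigma(x',p)$, and (2.1) follows.

Conversely, fix a unit vector $u$ and put $x_t=x+tv$, with $v=x'-x$. The function $g(t)=\sigma(x_t,u)$ is Lipschitzian. Suppose $g'(t)>0$, and take $w\in F(x_t)$ with $\langle w,u\rangle=g(t)$. For $s<t$ close to $t$, the vector $p_s=w-P_{F(x_s)}(w)$ satisfies
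$$0<\gamma\,(g(t)-g(s))\le\gamma\|p_s\|\le(t-s)\langle p_s/\|p_s\|,v\rangle .$$
As $s\to t$, every cluster point of $p_s/\|p_s\|$ is an outer normal to $F(x_t)$ at $w$, and hence equals $u$. Thus $\gamma g'(t)\le\langle u,v\rangle$. Integration gives (2.2). The last assertion follows by exchanging $x$ and $x'$. □

Put $S=\{x:0\in F(x)\}$ and $\Sigma=\{(x,w):w\in\partial F(x)\}$. Our assumptions are the following.

- **(H1)** $F$ is orthogonally $\gamma$-cocoercive on $\mathbb R^d$.
- **(H2)** There is $\beta>0$ such that, for all $x,x'$ and $w\in F(x)$, some $w'\in F(x')$ satisfies $\langle w'-w,x'-x\rangle\ge\beta\|x'-x\|^2$.
- **(H3)** The values of $F$ are smooth convex bodies. The outer unit normal $u(x,w)$ to $F(x)$ at $w$ is Lipschitzian on bounded subsets of $\Sigma$.
- **(H4)** $\varphi$ is constant, $S\subset C$ and $\alpha\ge1/\gamma$.

Condition (H2) is relaxed strong monotonicity. It is the relaxed one-sided Lipschitz condition of [8] for $-F$, with a negative constant. Together with Theorem 2.1, it gives, for all $x,x',u$,
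$$\sigma(x',u)-\sigma(x,u)=t\,\langle u,x'-x\rangle\quad\text{for some }t\in[\beta,1/\gamma].\tag{2.3}$$

**Example 2.1.** Let $E$ be a convex body with Lipschitzian normal. Then $F(x)=x-E$ satisfies (H1)–(H3), with $\beta=\gamma=1$ and $S=E$. It is also projectively $1$-cocoercive in the sense of [2]. The values need not be translates of one set. For instance,
$$F(x)=\{tx+k:(t-2)^2+\|k\|^2\le1\},$$
a shadow system in the sense of [10], satisfies (H1)–(H3) with $\beta=1$ and $\gamma=1/3$.

**Lemma 2.2.** *Assume (H1)–(H4). Then $S$ is a smooth convex body, $\partial S=\{x:(x,0)\in\Sigma\}$, and the outer normal to $S$ at $x$ is $-u(x,0)$. Moreover, $S$ is the solution set of (1.1). Algorithm 2.1 reads*
$$x_{n+1}=x_n-\tau w_n,\qquad w_{n+1}=P_{F(x_{n+1})}(w_n),\qquad\tau=\lambda/\alpha<\gamma,\tag{2.4}$$
*and its iterates stay in $\operatorname{conv}(S\cup\{x_0\})$.*

**Proof.** By (2.3), $S=\bigcap_{\|u\|=1}\{x:\sigma(x,u)\ge0\}$ is an intersection of closed half-spaces. Also $\langle w,x\rangle\ge\beta\|x\|^2-\sigma(0,-x)>0$ for $w\in F(x)$ and large $\|x\|$. Hence $S$ is bounded, and the continuous field $x\mapsto P_{F(x)}(0)$ has a zero by Brouwer's theorem. Thus $S\ne\emptyset$.

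If $0$ is interior to $F(x)$, then $x$ is interior to $S$. Suppose $(x,0)\in\Sigma$ and let $u=u(x,0)$. Then $\sigma(x,u)=0$, so $S\subset\{y:\langle u,y-x\rangle\ge0\}$. By smoothness, $\sigma(x,u')>0$ for every other unit vector $u'$. Let $\langle u,v\rangle>0$. Treating separately the vectors $u'$ near $u$ and those away from $u$, we get from (2.3) that $x+tv\in S$ for small $t>0$. This proves the assertions on $\partial S$.

Let $w\in F(x)$ and $\|u\|=1$, and let $z$ minimize $\langle u,\cdot\rangle$ on $S$. Then $\sigma(z,u)=0$, so (2.2) gives $\gamma\langle u,w\rangle\le\max\{\langle u,x-z\rangle,0\}$. Therefore
$$\langle u,x-w/\alpha\rangle\ge\min\{\langle u,x\rangle,\langle u,z\rangle\}.$$
Since $u$ is arbitrary, $x-w/\alpha\in\operatorname{conv}(S\cup\{x\})$. For $x\in C$ this gives $h(x,w)=x-w/\alpha$, and the remaining assertions follow. □

## 3. Iterates with smooth valued mappings

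A *geodesic* of $\partial S$ is a unit speed curve in $\partial S$ with Lipschitzian velocity, whose acceleration is almost everywhere normal to $\partial S$. Let $\Gamma$ be the polygonal path through $x_0,x_1,\dots$, parametrized by arc length, and let $\Gamma'$ be its right derivative. We write $a_n\asymp b_n$ when $a_n=O(b_n)$ and $b_n=O(a_n)$.

**Theorem 3.1.** *Assume (H1)–(H4), let $w_0\ne0$ and put $\theta=1-\beta\tau/2$. Then every cluster point of $(x_n)$ lies on $\partial S$, and exactly one of the following holds.*

*(I) $\|w_n\|=O(\theta^n)$, and $(x_n)$ converges.*

*(II) $\|w_n\|\asymp n^{-1/2}$, and $\Gamma$ has infinite length. Whenever $t_j\to\infty$, a subsequence of the curves $\Gamma(t_j+\cdot)$ converges to a geodesic $\zeta:\mathbb R\to\partial S$. The curves and their derivatives converge uniformly on bounded intervals. In particular, $(x_n)$ diverges, and its cluster set is a union of complete geodesics.*

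**Proof.** Put $r_n=\|w_n\|$ and $\mu_n=\|w_{n+1}-w_n\|$.

*Step 1: an upper bound.* By (2.1) and (2.4),
$$\gamma\mu_n^2\le\tau\langle w_n-w_{n+1},w_n\rangle.\tag{3.1}$$
Hence $\mu_n\le(\tau/\gamma)r_n$, so $w_n$ never vanishes. Also $r_{n+1}^2\le r_n^2-\mu_n^2$.

Let $D$ be the diameter of the sequence $(x_n)$. Summation by parts and the Cauchy–Schwarz inequality give
$$\tau n\,r_{2n}^2\le\sum_{j=n}^{2n-1}\langle w_j,x_j-x_{j+1}\rangle\le D\Big(r_n+\sum_{j=n}^{2n-2}\mu_j\Big)\le2D\sqrt n\,r_n .$$
Thus $\rho_n=\sqrt n\,r_n$ satisfies $\rho_{2n}^2\le(4D/\tau)\rho_n$, and is bounded along the powers of $2$. Since $(r_n)$ decreases, $r_n=O(n^{-1/2})$.

*Step 2: the orbit stays on $\Sigma$.* Let
$$\Sigma^+=\{(x,w)\in\Sigma:\langle w,u(x,w)\rangle>0\}.$$
When $(x_n,w_n)\in\Sigma$, write $u_n=u(x_n,w_n)$ and $a_n=\langle w_n,u_n\rangle$. If $\mu_n>0$, then $(x_{n+1},w_{n+1})\in\Sigma$, and (3.1) yields
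$$w_n=w_{n+1}+\mu_nu_{n+1},\qquad a_{n+1}\ge(\gamma/\tau-1)\mu_n>0.\tag{3.2}$$
So $(x_{n+1},w_{n+1})\in\Sigma^+$.

Conversely, let $(x_n,w_n)\in\Sigma^+$ and put $q=1-\beta\tau\in(0,1)$. By (2.3),
$$\langle w_{n+1},u_n\rangle\le\sigma(x_{n+1},u_n)\le qa_n<\langle w_n,u_n\rangle.\tag{3.3}$$
Hence $\mu_n>0$ and $\langle u_{n+1},u_n\rangle>0$.

Since $r_n\to0$, some $\mu_n$ is positive. From the next index on, the orbit lies in $\Sigma^+$. The set $\Sigma$ is closed, so Lemma 2.2 places all cluster points on $\partial S$.

*Step 3: the alternative.* By (H3), $\|u_{n+1}-u_n\|\le Kr_n$ for some $K>0$. Thus (3.3) gives
$$a_{n+1}\le qa_n+Kr_n^2 .$$
Let $M=2K/(1-q)$, so that $q+K/M=\theta$.

Suppose $a_n>Mr_n^2$ for all large $n$. Then $a_{n+1}\le\theta a_n$, and (3.2) gives $\mu_n=O(\theta^n)$. Hence $r_n\le\sum_{j\ge n}\mu_j=O(\theta^n)$, which is (I).

Otherwise $a_n\le Mr_n^2$ for arbitrarily large $n$. For such $n$ we have $a_{n+1}\le\theta Mr_n^2$ and $\mu_n=O(r_n^2)$, so $r_{n+1}\ge r_n(1-O(r_n))$. If $n$ is large enough, this implies $a_{n+1}\le Mr_{n+1}^2$. By induction,
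$$a_n=O(r_n^2),\qquad\mu_n=O(r_n^2),\qquad r_n^2-r_{n+1}^2=2\mu_na_{n+1}+\mu_n^2=O(r_n^4).\tag{3.4}$$
Therefore $r_{n+1}^{-2}-r_n^{-2}=O(1)$. With Step 1, this gives $r_n\asymp n^{-1/2}$.

*Step 4: the limit curves.* In the second case, put
$$T_n=-w_n/r_n,\qquad\delta_n=\tau r_n,\qquad s_n=\sum_{j<n}\delta_j\asymp\sqrt n .$$
Then $\Gamma(s_n)=x_n$, and $\Gamma'=T_n$ on $[s_n,s_{n+1})$. By (3.2) and (3.4),
$$T_{n+1}-T_n=\delta_n\big(g_nu_{n+1}+O(r_n)\big),\qquad g_n=\frac{\mu_n}{\tau r_n^2}=O(1).\tag{3.5}$$
Since $\delta_n\to0$, the Arzelà–Ascoli theorem applies to the piecewise linear interpolant of $(T_n)$. It gives a subsequence along which $\Gamma(t_j+\cdot)$ and $\Gamma'(t_j+\cdot)$ converge locally uniformly. The limit $\zeta$ has unit speed and Lipschitzian velocity. It consists of cluster points, so it lies in $\partial S$.

Passing to a further subsequence, the shifts of the step function equal to $g_n$ on $[s_n,s_{n+1})$ converge weak* to a bounded function $g$. The corresponding normals converge locally uniformly to $u(\zeta(\cdot),0)$. Summing (3.5) and passing to the limit gives $\zeta''=g\,u(\zeta,0)$ almost everywhere. So $\zeta$ is a geodesic. □

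We now show that alternative (I) is exceptional. The first step of the proof is a Lyapunov–Perron type estimate, adapted to Lipschitzian data.

**Theorem 3.2.** *Assume (H1)–(H4). The pairs $(x_0,w_0)$ for which Algorithm 2.1 converges form a set of Hausdorff dimension at most $d+1$. Hence alternative (II) holds for almost every pair with $x_0\in C$ and $w_0\in F(x_0)$. The bound $d+1$ is attained when $F(x)=x-B$, with $B$ the closed unit ball.*

**Proof.** We may take $C=\mathbb R^d$. The pairs with $w_0=0$ form a set of dimension $d$, so we discard them. For two points $(x,w),(\tilde x,\tilde w)\in\Sigma$ with normals $u,\tilde u$, (2.3) gives $t,\tilde t\in[\beta,1/\gamma]$ such that
$$\langle u,w-\tilde w\rangle\ge t\langle u,x-\tilde x\rangle,\qquad\langle\tilde u,w-\tilde w\rangle\le\tilde t\langle\tilde u,x-\tilde x\rangle.\tag{3.6}$$

*Step 1: convergent orbits near $\partial S\times\{0\}$.* For $z\in\partial S$ and $0<\varepsilon\le1$, let $Z(z)$ be the set of points of $\Sigma^+$ whose orbit satisfies $\|x_n-z\|\le\varepsilon$ and $r_n\le\varepsilon\theta^n$ for all $n\ge0$. The implied constants in this step depend only on $F$ and $\tau$.

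Take two orbits starting in $Z(z)$, and put
$$X_n=x_n-\tilde x_n,\qquad Y_n=w_n-\tilde w_n,\qquad\Delta=\sup_n(\|X_n\|+\|Y_n\|)<\infty .$$
Let $u_\infty=\lim u_n$, and let $\Pi$ be the orthogonal projection onto $u_\infty^\perp$. Then
$$\|\Pi u_n\|=O(\varepsilon\theta^n),\quad\|u_n-\tilde u_n\|=O(\Delta),\quad|\mu_n-\tilde\mu_n|\le2\Delta,\quad\tilde\mu_n\le\varepsilon\theta^n .$$
Since $w_n=\sum_{j\ge n}\mu_ju_{j+1}$, we obtain
$$\Pi Y_n=\sum_{j\ge n}\big[(\mu_j-\tilde\mu_j)\Pi u_{j+1}+\tilde\mu_j\Pi(u_{j+1}-\tilde u_{j+1})\big]=O(\varepsilon\theta^n\Delta).$$
As $X_{n+1}=X_n-\tau Y_n$, it follows that $\|\Pi X_n\|\le\|X_0\|+O(\varepsilon\Delta)$.

All the normals involved are within $O(\varepsilon)$ of $u_\infty$. So (3.6) gives $t_n\in[\beta,1/\gamma]$ with
$$\langle u_\infty,Y_n\rangle=t_n\langle u_\infty,X_n\rangle+O(\varepsilon\Delta).$$
Hence $|\langle u_\infty,X_{n+1}\rangle|\le q|\langle u_\infty,X_n\rangle|+O(\varepsilon\Delta)$. The components of $X_n$ and $Y_n$ along $u_\infty$ are therefore $O(\|X_0\|+\varepsilon\Delta)$.

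Altogether, $\Delta=O(\|X_0\|+\varepsilon\Delta)$. Fixing $\varepsilon$ small enough, we get $\|Y_0\|=O(\|X_0\|)$. Thus $Z(z)$ is a Lipschitzian graph over a subset of $\mathbb R^d$, and its dimension is at most $d$.

*Step 2: preimages in $\Sigma^+$.* Let $\Phi(x,w)=(x',w')$ be one step of (2.4). This map is continuous and sends $\Sigma^+$ into itself. On $\Sigma^+$,
$$w=w'+\mu u',\qquad x=x'+\tau w,\qquad\langle u,u'\rangle>0,$$
where $u'=u(x',w')$.

Take two points in a small neighbourhood of a given point of $\Sigma^+$, and let $\rho$ be the distance between their images. Then
$$w-\tilde w=(\mu-\tilde\mu)u'+O(\rho),\qquad x-\tilde x=\tau(\mu-\tilde\mu)u'+O(\rho).$$
Insert these in (3.6). The numbers $1-\tau t$, $1-\tau\tilde t$, $\langle u,u'\rangle$ and $\langle\tilde u,u'\rangle$ are bounded below by a positive constant. Hence $\mu-\tilde\mu=O(\rho)$, and the two points are at distance $O(\rho)$. So $\Phi|_{\Sigma^+}$ is locally injective with Lipschitzian local inverses, and taking preimages under it does not increase Hausdorff dimension.

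By Theorem 3.1, every convergent orbit enters $Z(z)$ for some $z$ in a fixed finite $\varepsilon/2$-net of $\partial S$. Thus the set $Z^+$ of points of $\Sigma^+$ with convergent orbit has dimension at most $d$.

*Step 3: arbitrary initial pairs.* For a convergent orbit, let $n$ be the first index with $w_n\ne w_0$. Then $(x_n,w_n)\in Z^+$, and
$$w_0=w_n+\mu\,u(x_n,w_n),\qquad x_0=x_n+n\tau w_0$$
for some $\mu>0$. The initial pairs in question therefore lie in countably many locally Lipschitzian images of $Z^+\times(0,\infty)$. Their dimension is at most $d+1<2d$.

Finally, let $F(x)=x-B$. If $x_0$ and $w_0$ lie on one line through the origin, the orbit stays on that line. This excludes (II), and such pairs form a set of dimension $d+1$. □

## 4. Iterates with spheroidal values

Theorem 3.1 does not say which geodesics occur. This is decided by terms of order $1/n$, which vanish in the limit equation but are not summable. We compute their effect for
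$$F(x)=x-E,\qquad E=\{k\in\mathbb R^3:\langle Ak,k\rangle\le1\},\qquad A=\operatorname{diag}(1,1,c),\quad c=b^{-2}.$$
The equator of $E$ has radius $1$, and the polar semi-axis is $b$. We assume (H4), so that $0<\tau<1$. Let $e=(0,0,1)$. For a vector $y$, write $\hat y=\langle y,e\rangle$ and $\bar y=y-\hat ye$.

Put $p_n=-w_n=r_nT_n$, $k_n=x_n+p_n\in E$ and $N_n=Ak_n$. Then (2.4) becomes $k_{n+1}=P_E(k_n+\tau p_n)$. Hence there are $m_n\ge0$ such that
$$p_n=p_{n+1}+m_nN_{n+1},\qquad k_{n+1}=k_n+\tau p_n-m_nN_{n+1}.\tag{4.1}$$
If $w_0\ne0$, then $k_n\in\partial E$ for large $n$, and $\mu_n=m_n\|N_{n+1}\|$. Define
$$\eta_n=\langle p_n,N_n\rangle,\qquad Q_n=\langle Ap_n,p_n\rangle,\qquad L_n=\det(x_n,p_n,e).$$

We use Clairaut's theorem [6]: $\det(\zeta,\zeta',e)$ is constant along each geodesic $\zeta$ of $\partial E$. This constant is $0$ exactly for the meridians, and $\pm1$ exactly for the equator.

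**Lemma 4.1.** *We have $L_n=(1+m_n)L_{n+1}$. If $L_0\ne0$, then alternative (II) holds, and*
$$m_n\|N_n\|^2=\tau Q_n+O(r_n^3),\qquad\eta_n=(1-\tfrac\tau2)Q_n+O(r_n^3),\tag{4.2}$$
$$\log(r_n^2/r_{n+1}^2)=2m_n\langle AT_n,T_n\rangle+O(r_n^3).\tag{4.3}$$

**Proof.** We have $L_n=\det(x_{n+1},p_n,e)$, and $N_{n+1}$ differs from $x_{n+1}+p_{n+1}$ by a multiple of $e$. So (4.1) gives the first identity. Under (I), $\sum m_n<\infty$ and $L_n\to0$, which forces $L_0=0$.

Now assume (II). By (3.4), $m_n$ and $\eta_n$ are $O(r_n^2)$. Subtract the equations $\langle Ak_j,k_j\rangle=1$ for $j=n+1$ and $j=n$. By (4.1), this gives
$$m_n\|N_n\|^2=\tau\eta_n+\tfrac12\tau^2Q_n+O(r_n^3).$$
Consequently,
$$\eta_{n+1}=\eta_n+\tau Q_n-m_n\|N_n\|^2+O(r_n^3)=(1-\tau)\eta_n+\tau(1-\tfrac\tau2)Q_n+O(r_n^3).$$
Since $Q_{n+1}=Q_n+O(r_n^3)$, the error $\epsilon_n=\eta_n-(1-\frac\tau2)Q_n$ satisfies $\epsilon_{n+1}=(1-\tau)\epsilon_n+O(n^{-3/2})$. Hence $\epsilon_n=O(n^{-3/2})$, which proves (4.2).

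Finally, (4.3) follows from
$$r_n^2-r_{n+1}^2=m_n\big(2\eta_{n+1}+m_n\|N_{n+1}\|^2\big)=2m_nQ_n+O(r_n^5).\qquad\square$$

The ratio $\iota_n=L_n/r_n$ is a discrete Clairaut constant. The next lemma shows that it drifts to an extreme value.

**Lemma 4.2.** *Suppose that $L_0>0$, and that $x_0$ and $w_0$ do not both lie in the equatorial plane. Then $\iota_n\to1$ if $b<1$, and $\iota_n\to0$ if $b>1$.*

**Proof.** Put
$$V_n=\hat p_nx_n-\hat x_np_n,\qquad W_n=(1-c)\hat p_n^2+c\|V_n\|^2 .$$
The vector $V_n$ is horizontal. It is unchanged if $x_n$ is replaced by $x_{n+1}$ or by $k_n$. Let $n$ be large, so that $k_n\in\partial E$. Using $\|V_n\|^2=\langle AV_n,V_n\rangle$, direct expansion gives
$$W_n=\hat p_n^2+c\hat k_n^2Q_n-2c\hat k_n\hat p_n\eta_n,\qquad W_n+L_n^2=r_n^2-\eta_n^2.\tag{4.4}$$
Since $\eta_n=O(r_n^2)$, we have $W_n\asymp\hat p_n^2+r_n^2\hat k_n^2$. This quantity is positive. Indeed, by (4.1), $\hat p_n=\hat k_n=0$ would imply $\hat p_0=\hat k_0=0$.

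In the next computation $m=m_n$, and the other symbols without an index carry the index $n+1$. By (4.1),
$$\hat p_n=(1+cm)\hat p+cm\hat x,\qquad V_n=(1+cm)V-(1-c)m\hat x\,\bar k .$$
Also $\langle V,\bar k\rangle=\langle V,N\rangle=\hat p-\hat k\eta$ and $c+(1-c)\|\bar k\|^2=\|N\|^2$. These relations give the exact identity
$$W_n=(1+cm)^2W+c(1-c)m\,\hat x\big[2(1+cm)\hat k\eta+m\hat x\|N\|^2\big].$$
We have $\hat x=\hat k-\hat p$. Moreover $|\hat k\hat p|r^2$, $\hat p^2r^2$ and $\hat k^2r^3$ are all $O(rW)$. So (4.2) and (4.4) yield
$$c\,\hat x\big[2(1+cm)\hat k\eta+m\hat x\|N\|^2\big]=2c\hat k^2Q+O(rW)=2(W-\hat p^2)+O(rW).$$
Therefore $W_n/W=1+2m-2(1-c)m\hat p^2/W+O(r^3)$.

Put $\Lambda_n=\log(W_n/L_n^2)$. Since $L_n=(1+m_n)L_{n+1}$, we obtain
$$\Lambda_{n+1}-\Lambda_n=2(1-c)\,m_n\frac{\hat p_{n+1}^2}{W_{n+1}}+O(n^{-3/2}).\tag{4.5}$$
Thus $(\Lambda_n)$ either has a finite limit, or tends to infinity with the sign of $1-c$. By (4.4), $\iota_n^2(1+\exp\Lambda_n)\to1$. It remains to exclude a finite limit.

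Suppose the limit is finite. Then $\iota_n\to\iota\in(0,1)$. Since $m_n\asymp r_n^2$ and $W_n\le r_n^2$, (4.5) implies $\sum r_n^2\hat T_n^2<\infty$. As $r_n\asymp1/s_n$, this means
$$\int_1^\infty\langle\Gamma'(s),e\rangle^2\,\frac{ds}{s}<\infty .$$
Hence $\int_{t_j}^{t_j+1}\langle\Gamma',e\rangle^2\,ds\to0$ for some sequence $t_j\to\infty$. Theorem 3.1 then gives a geodesic with Clairaut constant $\iota$ which is horizontal on $[0,1]$. Only the equator has this property, and its constant is $\pm1$. This is a contradiction. □

**Theorem 4.3.** *Let $F(x)=x-E$ be as above, and assume (H4). Suppose that $\det(x_0,w_0,e)\ne0$, and that $x_0$ and $w_0$ do not both lie in the equatorial plane. Then the set of cluster points of Algorithm 2.1 is*

1. *the equator of $E$, if $b<1$;*
2. *the great circle in the plane spanned by $x_0$ and $w_0$, if $b=1$;*
3. *the whole surface $\partial E$, if $b>1$.*

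**Proof.** After a reflection we may assume $L_0>0$. By Lemma 4.1, alternative (II) holds. If $b=1$, (4.1) keeps the orbit in the plane spanned by $x_0$ and $w_0$. If $b<1$, Lemma 4.2 shows that every limit geodesic is the equator. This proves the first two assertions.

Let $b>1$. Every limit geodesic is now a meridian. Denote by $\ell$ the length of a full meridian ellipse. We show that the plane of the approximate meridian keeps turning, through an infinite total angle.

*Step 1: $\iota_n/r_n\to\infty$.* By Lemma 4.1,
$$\log\frac{L_{n+1}}{r_{n+1}^2}-\log\frac{L_n}{r_n^2}=r_n\delta_nG(k_n,T_n)+O(n^{-3/2}),\tag{4.6}$$
where
$$G(k,T)=\frac{\langle AT,T\rangle\,(2\langle AT,T\rangle-1)}{\|Ak\|^2}.$$
On a meridian, $G=2\kappa^2-\kappa H$. Here $\kappa=\langle AT,T\rangle/\|Ak\|$ is the curvature of the ellipse and $H=1/\|Ak\|$ is its support function. In terms of the angle $\vartheta$ of the normal,
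$$H^2=\cos^2\vartheta+b^2\sin^2\vartheta,\qquad\kappa=H^3/b^2,\qquad d\vartheta=\kappa\,ds .$$
Therefore
$$I:=\oint G\,ds=\int_0^{2\pi}H\Big(\frac{2H^2}{b^2}-1\Big)d\vartheta\ge-\int_0^{2\pi}H\cos2\vartheta\,d\vartheta>0 .$$
The last inequality holds because $H$ is a strictly decreasing function of $\cos2\vartheta$.

Group the indices $n$ into blocks by the condition $s_n\in[j\ell,(j+1)\ell)$. By Theorem 3.1, the sum of $\delta_nG(k_n,T_n)$ over the $j$th block tends to $I$. On this block $r_n\asymp1/j$, and $r_n$ varies by a factor $1+o(1)$, by (3.4). So the block sums of $r_n\delta_nG(k_n,T_n)$ are eventually at least a positive constant times $1/j$. Their partial sums within a block tend to $0$. Hence (4.6) gives $\iota_n/r_n=L_n/r_n^2\to\infty$.

*Step 2: the precession of a geodesic.* Consider a geodesic with Clairaut constant $\iota\in(0,1)$. By Clairaut's relation, between two consecutive upward crossings of the equator its longitude increases by
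$$\Theta(\iota)=4\int_\iota^1\frac{\iota\sqrt{1+(b^2-1)\varrho^2}}{\varrho\sqrt{(\varrho^2-\iota^2)(1-\varrho^2)}}\,d\varrho .$$
For $b=1$ this equals $2\pi$. We have
$$(b-1)\varrho^2\le\sqrt{1+(b^2-1)\varrho^2}-1\le\tfrac12(b^2-1)\varrho^2,\qquad\int_\iota^1\frac{\varrho\,d\varrho}{\sqrt{(\varrho^2-\iota^2)(1-\varrho^2)}}=\frac\pi2 .$$
Consequently,
$$2\pi(b-1)\,\iota\le\Theta(\iota)-2\pi\le\pi(b^2-1)\,\iota.\tag{4.7}$$

*Step 3: the precession of the iterates.* By (4.1)–(4.3),
$$k_{n+1}=k_n+\delta_nT_n+O(r_n^2),\qquad T_{n+1}=T_n-\delta_n\frac{\langle AT_n,T_n\rangle}{\|Ak_n\|^2}Ak_n+O(r_n^2).$$
This is the Euler scheme for the smooth geodesic equation of $\partial E$, with local error $O(\delta_n^2)$. Let $\zeta$ be a geodesic whose initial data are within $O(r_n)$ of $(k_n,T_n)$. The discrete Gronwall inequality gives
$$\|k_i-\zeta(s_i-s_n)\|=O(r_n)\qquad\text{whenever }0\le s_i-s_n\le2\ell.\tag{4.8}$$

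Let $n_1<n_2<\cdots$ be the sufficiently large indices with $\hat k_{n-1}<0\le\hat k_n$, and let $\omega_j$ be the longitude of $k_{n_j}$. The limit curves are meridians, and their velocities also converge. Hence $T_{n_j}\to e$ and $s_{n_{j+1}}-s_{n_j}\to\ell$. In particular, $r_{n_j}\asymp1/j$.

Let $\zeta$ be the geodesic which leaves the equator upwards at longitude $\omega_j$, with Clairaut constant $\iota_{n_j}$. Since $\hat k_{n_j}=O(r_{n_j})$ and $\langle T_{n_j},N_{n_j}\rangle=O(r_{n_j})$, its initial data are within $O(r_{n_j})$ of $(k_{n_j},T_{n_j})$. It next crosses the equator upwards at a time close to $\ell$, almost vertically. So (4.8) gives
$$\omega_{j+1}\equiv\omega_j+\pi_j\pmod{2\pi},\qquad\pi_j=\Theta(\iota_{n_j})-2\pi+O(r_{n_j}).$$
By (4.7) and Lemma 4.2, $\pi_j\to0$. By (4.7) and Step 1, $\pi_j\ge r_{n_j}$ for large $j$, so $\sum\pi_j=\infty$.

Every longitude is therefore a cluster point of $(\omega_j)$ modulo $2\pi$. By Theorem 3.1, the meridian at that longitude consists of cluster points of $(x_n)$. These meridians cover $\partial E$. □

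## 5. Other selection rules: discussion and conclusion

Algorithm 4.1 of [2] does not prescribe the projection. It accepts any $w_{n+1}\in F(x_{n+1})$ with
$$\gamma\|w_{n+1}-w_n\|^2\le\gamma\,d_H^2(F(x_{n+1}),F(x_n))\le\langle w_{n+1}-w_n,x_{n+1}-x_n\rangle.\tag{5.1}$$
The projection always satisfies the first inequality, but it need not satisfy the second. Imposing both does not guarantee convergence either.

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $B$ be the closed unit disc. Put $f=\mathrm{Id}-P_B$ and $F(x)=f(x)+B$. The map $f$ is $1$-cocoercive, and $d_H(F(x),F(x'))=|f(x)-f(x')|$. So $F$ is projectively $1$-cocoercive.

Take $C=3B$, $\varphi=0$, $\alpha=1$ and $\lambda=1/4$. Choose the radius in [2, Theorem 4.2] larger than $\operatorname{diam}C$, so that its radial retraction is the identity. For large $n$, put
$$x_n=(1+n^{-1/2})\exp(i\sqrt n/4),\qquad v_n=x_{n+1}-x_n,\qquad w_n=-4v_n .$$
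Then $w_n\in F(x_n)$ and $x_{n+1}=(1-\lambda)x_n+\lambda h(x_n,w_n)$. Taylor expansion gives
$$|w_{n+1}-w_n|\sim\frac1{16n},\qquad|f(x_{n+1})-f(x_n)|\sim\frac1{8n},$$
$$\langle w_{n+1}-w_n,v_n\rangle\ge2\big(|v_n|^2-|v_{n+1}|^2\big)\sim\frac1{32n^2}.$$
Thus (5.1) holds for all large $n$. Started at such an index, this is a run of [2, Algorithm 4.1] whose cluster set is the unit circle. So the conclusion of [2, Theorem 4.2] cannot be strengthened to convergence of the sequence it constructs.

**Remark 5.1.** A selection without memory restores convergence. Suppose that $F$ satisfies the equivalent conditions of Theorem 2.1. Then $\sigma(x,u)=\psi_u(\langle u,x\rangle)$ for unit vectors $u$, with $\psi_u$ nondecreasing and $1/\gamma$-Lipschitzian. The Steiner point of $F(x)$ is
$$s(x)=d\int\sigma(x,u)\,u\,du\in F(x),$$
where $du$ is the uniform probability on the unit sphere [9]. It is the gradient of the convex function
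$$g(x)=d\int\!\int_0^{\langle u,x\rangle}\psi_u(t)\,dt\,du,$$
and $\langle s(x+v)-s(x),v\rangle\le\|v\|^2/\gamma$. With $w_n=s(x_n)$, the iteration is thus a relaxed proximal gradient method for $g+\varphi$. It converges to a solution of (1.1) whenever $C$ is compact and $\alpha>1/(2\gamma)$ [4].

**Remark 5.2.** The divergent iterates do approach the solution set. In Theorem 4.3 they even belong to it eventually, since (4.2) gives
$$\langle Ax_n,x_n\rangle=1-(1-\tau)Q_n+O(r_n^3).$$
The selection $w_n$ acts as a velocity which never vanishes. Under alternative (II), the stopping test $\|h(x_n,w_n)-x_n\|<\varepsilon$ is first met after a number of iterations of exact order $\varepsilon^{-2}$.

In conclusion, under (H1)–(H4) the projection rule turns a first order fixed point method into a discretization of the geodesic flow of $\partial S$, with a step that tends to zero by itself. We have not treated nonconstant $\varphi$, active constraints, nonsmooth values, or the range $1/(2\gamma)\le\alpha<1/\gamma$, which is also allowed in [2].
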